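# A Sharp Threshold for Uniform Consistency of Asymmetric Kernel Density Estimators and Smoothed Histograms with Infinitely Many Gaussian Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the possibly unbounded density of a real variable $X$ that is a function of infinitely many independent Gaussian factors. We assume that polynomials of degree $m$ approximate $X$ in mean square within $Le^{-w(m)}$, where $w$ grows regularly, with exponents strictly between $0$ and $1/2$. Suppose that $\sum_m (w(m)/m)^{3/2}=\infty$. Then Sard's theorem holds almost surely, and convergence in law to an absolutely continuous limit implies convergence in total variation. The gamma kernel estimator and the Poisson smoothed histogram are then uniformly consistent in $L_1$ over the nonnegative $X$ whose densities lie in a ball of $L_p$, $p>1$. If the series converges, and $L$ and the ball are large enough, all three statements fail and no estimator is uniformly consistent. For $w(m)=m^\theta$ the criterion reads $\theta\ge 1/3$. We also give upper and lower bounds on the minimax risk.

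*Key words and phrases:* Asymmetric kernel, smoothed histogram, unbounded density, $L_1$ consistency, Wiener chaos, Sard's theorem, Gaussian isoperimetry.

## 1 Introduction

The gamma kernel estimator of Chen (2000) and the smoothed histogram of Gawronski and Stadtmüller (1980) are designed for nonnegative data such as incomes. Bouezmarni and Scaillet (2003) studied their $L_1$ consistency and showed that they can follow a pole at the origin. Those results concern one density at a time. No sample size guarantees a given accuracy for all densities (Devroye and Györfi (1985)). A guarantee thus requires a model, and the usual smoothness conditions on the density exclude poles.

An alternative is to put the smoothness on the mechanism that produces the data. The lognormal variable $e^{Z}$ and the chi-square variable $Z^2$ are both smooth functions of a Gaussian factor, and the pole of the second comes from a critical point. An income is the outcome of a large and unknown number of shocks. We therefore consider $X=g(Z_1,Z_2,\dots)$, with no bound on the number of factors and no restriction on the critical points of $g$. We ask how smooth $g$ must be for the density of $X$ to be estimable uniformly.

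For smooth invertible generators in a fixed dimension, optimal rates are known up to logarithms (Belomestny et al. (2021)). Stéphanovitch, Aamari and Levrard (2023) allow degenerate generators, in a fixed dimension and for weaker losses. In infinite dimension, the closest results are of two kinds.

- For polynomials of bounded degree, Nourdin and Poly (2013) proved that convergence in law to a nonconstant limit implies convergence in total variation. Bogachev, Kosov and Zelenov (2018) gave dimension-free smoothness bounds for the densities.
- For general smooth functionals, the bounds of Bally and Caramellino (2014), Kosov (2018) and Kosov and Zhukova (2026) rest on a nondegeneracy hypothesis, namely that the gradient is rarely small.

The first kind restricts the degree. The second involves a quantity that cannot be observed. In finite dimension, the theorem of Morse (1939) and Sard (1942) shows that a smooth function with a density has a nonzero gradient almost everywhere. In infinite dimension Sard's theorem fails (Kupka (1965)). The positive results of Lerario, Rizzi and Tiberio (2024), who build on Yomdin (1983), require fast approximation in finitely many variables.

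We find the exact amount of smoothness that makes nondegeneracy a consequence of the existence of a density. Let $Le^{-w(m)}$ bound the error of the best polynomial approximation of degree $m$. Under a regularity condition on $w$ (Condition 1), and for $L$ large, the criterion is

$$\sum_{m\ge1}\left(\frac{w(m)}{m}\right)^{3/2}=\infty .$$

The same criterion decides whether convergence in law to a density forces convergence in total variation. It also decides whether the densities that lie in a ball of $L_p$, $p>1$, of radius at least $2$ can be estimated uniformly. When they can, the two estimators above suffice.

Section 2 sets out the estimators and the model. Section 3 contains the main inequality and its probabilistic consequences. Uniform consistency is treated in Section 4, and the necessity of the criterion in Section 5. Section 6 concludes. All proofs are in the appendix.

## 2 Asymmetric kernel estimators and functions of Gaussian factors

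Let $X_1,\dots,X_n$ be independent copies of $X\ge0$, with density $f$. Both estimators can be written

$$\hat f(x)=\frac1n\sum_{i=1}^n K_b(x,X_i),\qquad x\ge0 .$$

The gamma kernel estimator and the Poisson smoothed histogram correspond, respectively, to

$$K_b(x,t)=\frac{t^{x/b}e^{-t/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad K_b(x,t)=k\,e^{-kx}\frac{(kx)^{\lfloor kt\rfloor}}{\lfloor kt\rfloor!}\quad(k=1/b).$$

Throughout, $\hat f$ stands for either of them.

Let $Z=(Z_1,Z_2,\dots)$ be independent standard normal variables. Write $\Pi_m$ for the orthogonal projection in $L_2$ on the closure of the polynomials in $Z$ of degree at most $m$. The chaos components of $X$ are $X^{[l]}=(\Pi_l-\Pi_{l-1})X$. We write $D^iX$ for the array of partial (Malliavin) derivatives of order $i$, and $|D^iX|$ for its Euclidean norm. We recall from Nualart (2006, Chapter 1) that

$$\|D^iX\|_2^2:=E|D^iX|^2=\sum_{l\ge i} l(l-1)\cdots(l-i+1)\,\|X^{[l]}\|_2^2,\qquad i\ge1. \tag{1}$$

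**Condition 1 (Regular weight).** *The function $w:[1,\infty)\to(0,\infty)$ is such that $w(x)x^{-\theta_0}$ is nondecreasing and $w(x)x^{-\theta_1}$ is nonincreasing, for some $0<\theta_0\le\theta_1<1/2$.*

This condition is assumed in the whole paper. For $L,M>0$ and $1<p\le\infty$, define

$$\mathcal W=\{X:\ \|X\|_2\le L,\ \ \|X-\Pi_mX\|_2\le Le^{-w(m)}\text{ for all }m\ge1\},$$

$$\mathcal F=\{f:\ f\text{ is the density of some }X\in\mathcal W\text{ with }X\ge0,\ \ \|f\|_p\le M\}.$$

The bound on $\|f\|_p$ prevents the laws from collapsing to a point. It limits the strength of the poles, but not their number or position. A class with faster decay than Condition 1 allows is contained in one of these classes, so our positive results cover it too.

**Example 1.** Every polynomial in $Z$ belongs to $\mathcal W$ for $L$ large. The density of $Z_1^2$ is unbounded at zero and lies in $L_p$ for $p<2$.

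**Example 2.** For $X=e^{sZ_1}$ we have $\|X^{[l]}\|_2=e^{s^2/2}|s|^l/\sqrt{l!}$. Since $\mathcal W$ is convex, one value of $L$ covers all weighted averages of variables $e^{G}$, where the $G$ are centred linear combinations of the factors with variance at most one. The number of terms and their correlations are arbitrary.

**Condition 2 (Divergence).** $\ \sum_{m\ge1}(w(m)/m)^{3/2}=\infty$.

Put

$$v(t)=\inf\{x\ge1:w(x)\ge t\},\qquad \rho(t)=\frac{t}{\sqrt{v(t)}},\qquad S(t)=\int_0^t\sqrt{\frac{s}{v(s)}}\,ds .$$

Fubini's theorem gives $3S(\infty)=\int_1^\infty(w(x)/x)^{3/2}dx$. Hence Condition 2 is equivalent to $S(\infty)=\infty$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $X$, on $n$ or on the number of factors.

## 3 Critical values and convergence in total variation

Nonnegativity of $X$ is not needed in this section. The main inequality bounds the probability that the gradient is small while $X$ takes a value around which its law is spread out.

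**Proposition 3.1.** *Let $0<\alpha\le1$. There are $c,C$, depending only on $w,L,\alpha$, with the following property. Let $X\in\mathcal W$, let $h,H$ be integers with $C\le h\le H$, and let $A$ be a Borel set such that*

$$P(|X-x|\le t)\le t^\alpha\qquad\text{for all }x\in A\text{ and }e^{-H}\le t\le e^{-h/3}. \tag{2}$$

*Then, for $0<\lambda\le e^{-3H}$,*

$$P(|DX|\le\lambda,\ X\in A)\le C\left\{e^{-c(S(H)-S(h))}+e^{-h}+\Big(\log\frac1\lambda\Big)^{C}\lambda^{1/(2H)}\right\}. \tag{3}$$

**Remark 1.** The exponent $3/2$ arises as follows. At precision $e^{-t}$, the variable $X$ is a polynomial of degree about $v(t)$. Near a point where its derivatives vanish, it keeps its value to that precision over a distance of order $\rho(t)$. Enlarging a set of Gaussian measure $e^{-ct}$ by that distance multiplies its measure by at least $\exp(c\rho(t)\sqrt t)$. These gains accumulate over geometric scales of $t$, and their total is measured by $S$.

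The next statement is the usual consequence of Gaussian integration by parts.

**Proposition 3.2.** *Let $X\in\mathcal W$ and $0<\lambda\le1$. The law of $X$ is the sum of two nonnegative measures. The first has a density whose variation on $\mathbb R$ is at most $C\lambda^{-4}$. The second has mass at most $P(|DX|\le\lambda)+\lambda^2$.*

Bouleau and Hirsch (1991) show that the measure $P(X\in\cdot\,,\,DX\ne0)$ is absolutely continuous whenever $X$ and $|DX|$ are square integrable. Under Condition 2 their criterion has a converse.

**Theorem 3.1 (Sard's Theorem with Infinitely Many Factors).** *Under Conditions 1 and 2, for each $X\in\mathcal W$ there is a set $E\subset\mathbb R$ of Hausdorff dimension zero such that*

$$P(DX=0,\ X\notin E)=0 .$$

*In particular, $X$ has a density if and only if $DX\neq0$ almost surely.*

**Theorem 3.2 (Convergence in Total Variation).** *Under Conditions 1 and 2, a sequence in $\mathcal W$ that converges in law to an absolutely continuous distribution converges to it in total variation.*

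**Remark 2.** These theorems are not consequences of analytic continuation. By Lemma A.3, every class satisfying Condition 1 contains nonconstant variables whose gradient vanishes with positive probability. For polynomials this is impossible.

## 4 Uniform consistency in $L_1$ of the gamma kernel estimator and the smoothed histogram

We first bound the risk by the probability of a small gradient.

**Proposition 4.1.** *Let $X\in\mathcal W$ be nonnegative with density $f$, and let $b\le1\le nb$. With $\lambda=\max\{b,1/(nb)\}^{1/21}$,*

$$E\int_0^\infty|\hat f-f|\le C\{\lambda+P(|DX|\le\lambda)\}.$$

Combining this with Proposition 3.1 gives the two results of this section.

**Theorem 4.1 (Uniform Consistency in $L_1$ of $\hat f$).** *Under Conditions 1 and 2, if $b\to0$ and $nb\to\infty$, then*

$$\sup_{f\in\mathcal F}E\int_0^\infty|\hat f-f|\longrightarrow0 .$$

**Theorem 4.2 (Rate of Convergence of $\hat f$).** *Assume Condition 1, and let $b$ be of exact order $n^{-\eta}$ for some $0<\eta<1$. Let $H_n$ be the largest integer $H$ with $H\{S(H)+\log^2H\}\le\log n$. For all large $n$,*

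$$\sup_{f\in\mathcal F}E\int_0^\infty|\hat f-f|\le Ce^{-cS(H_n)} .$$

The choice of $b$ requires no knowledge of $w$, $L$, $p$ or $M$.

## 5 Necessity of the divergence condition

Let $R_n=\inf_{\tilde f}\sup_{f\in\mathcal F}E\int|\tilde f-f|$, where the infimum runs over all estimators based on $n$ observations. Below, $L_0$ is a constant that depends only on $w$.

**Proposition 5.1.** *Assume that Condition 1 holds, that Condition 2 fails, and that $L\ge L_0$. Then some $X\in\mathcal W$ has a density bounded by one and satisfies $P(DX=0)>0$. Moreover, some sequence in $\mathcal W$ converges to $X$ in $L_2$ while the laws do not converge in total variation.*

**Theorem 5.1 (Lower Bound for All Estimators).** *Assume Condition 1, $L\ge L_0$ and $M\ge2$. For every $1<p\le\infty$ and $n\ge3$,*

$$R_n\ge\tfrac14\,e^{-CS(\log n)} .$$

We can now state the main result.

**Theorem 5.2 (Equivalences).** *Assume Condition 1, $L\ge L_0$, $M\ge2$ and $1<p\le\infty$. The following statements are equivalent.*

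1. $\sum_m(w(m)/m)^{3/2}=\infty$.
2. *Every $X\in\mathcal W$ with a density satisfies $DX\ne0$ almost surely.*
3. *In $\mathcal W$, convergence in law to an absolutely continuous distribution implies convergence in total variation.*
4. *The gamma kernel estimator and the smoothed histogram are uniformly consistent in $L_1$ over $\mathcal F$ whenever $b\to0$ and $nb\to\infty$.*
5. $R_n\to0$.

**Corollary 5.1 (Minimax Risk).** *Let $L\ge L_0$, $M\ge2$ and $1<p\le\infty$. The following hold as $n\to\infty$.*

*(a) If $w(m)=m^\theta$ with $0<\theta<1/3$, then $R_n$ is bounded away from zero.*

*(b) Let $w(m)=m^{1/3}\log^\beta(m_0+m)$, with $m_0$ large enough for Condition 1. If $\beta<-2/3$, then $R_n$ is bounded away from zero. Otherwise*

$$\log(1/R_n)\asymp\begin{cases}\log\log\log n,&\beta=-2/3,\\ (\log\log n)^{1+3\beta/2},&\beta>-2/3.\end{cases}$$

*(c) If $w(m)=m^\theta$ with $1/3<\theta<1/2$, and $a=(3\theta-1)/(2\theta)$, then*

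$$c(\log n)^{a/(1+a)}\le\log(1/R_n)\le C(\log n)^{a}.$$

*The upper bounds on $R_n$ are attained by $\hat f$ with the bandwidths of Theorem 4.2.*

## 6 Concluding remarks

For regular weights, a single series decides whether a smooth function of arbitrarily many Gaussian factors obeys Sard's theorem. The same series decides whether its density can be estimated uniformly under an $L_p$ bound. In this model, no estimator has a wider range of uniform consistency than the gamma kernel estimator or the smoothed histogram. At the critical weight $w(m)=m^{1/3}$, the minimax risk lies between two negative powers of $\log n$.

Two questions are left open. The two exponents in Corollary 5.1(c) differ, and we have not determined the true one. We have also treated only real $X$. For vectors, the vanishing of the gradient is replaced by a loss of rank, which our argument does not cover.

## A Appendix

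Condition 1 gives $c\,x^{1/\theta_1}\le v(xt)/v(t)\le x^{1/\theta_0}$ for $x,t\ge1$. It follows that, for $x,t\ge1$,

$$\rho(xt)\le Cx^{1-1/(2\theta_1)}\rho(t),\qquad S(t)\le C\sqrt t,\qquad S(xt)\le x^{3/2}S(t). \tag{4}$$

The exponent in the first inequality is negative. Also, for each fixed $x>1$,

$$S(xt)-S(t)\asymp\rho(t)\sqrt t,\qquad t\ge1. \tag{5}$$

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\gamma$ for the standard Gaussian measure on $\mathbb R^N$, and $E^r$ for the open $r$-neighbourhood of a set $E$. The isoperimetric inequality of Borell (1975) and Sudakov and Tsirelson (1974) states that, for every $N$ and every Borel set $E$,

$$\Phi^{-1}(\gamma(E^r))\ge\Phi^{-1}(\gamma(E))+r. \tag{6}$$

### A.1 Proofs for Section 3

**Lemma A.1.** *There is $B$ such that, with $m=m(t)=\lceil v(Bt)\rceil$,*

$$\|D^i(X-\Pi_mX)\|_2\le Cm^{i/2}e^{-3t}\qquad\text{for }X\in\mathcal W,\ t\ge1,\ 0\le i\le t .$$

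**Proof.** We have $\|X^{[l+1]}\|_2\le Le^{-w(l)}$. By (1), the left side is therefore at most

$$Lm^{i/2}\sum_{l\ge m}(2l/m)^{t/2}e^{-w(l)} .$$

Choose $B\ge12$ with $\log(2x)\le Bx^{\theta_0}$ for all $x\ge1$. For $l\ge m$ we have $w(l)\ge Bt(l/m)^{\theta_0}$, so $(2l/m)^{t/2}\le e^{w(l)/2}$. The sum is thus at most $e^{-Bt/4}\sum_{l\ge1}e^{-w(l)/4}$. ∎

The next lemma and its method come from Kane (2011); see also Kelley and Meka (2022).

**Lemma A.2.** *Let $V$ be a polynomial map of degree at most $m$ from $\mathbb R^N$ to a Euclidean space, with $m\ge1$. For $\varepsilon>0$,*

$$P(|V(Z)|<\varepsilon|DV(Z)|)\le Cm^2\varepsilon,$$

*where $C$ is an absolute constant.*

**Proof.** We may assume $24m\varepsilon\le1$. Let $Z'$ be a copy of $Z$ and $\xi$ a standard Gaussian vector in the target space, all independent. Put

$$T(s)=\langle\xi,V(Z\cos s+Z'\sin s)\rangle .$$

This is a trigonometric polynomial of degree at most $m$. Unless it vanishes identically,

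$$|T'(s)/T(s)|\le m+\sum_l|e^{is}-\zeta_l|^{-1}$$

for at most $2m$ complex numbers $\zeta_l$. Hence $|T(s)|<12\varepsilon|T'(s)|$ forces $|e^{is}-\zeta_l|\le48m\varepsilon$ for some $l$. Such $s\in[0,2\pi]$ form a set of measure at most $Cm^2\varepsilon$. Since $T$ is stationary,

$$P(|T(0)|<12\varepsilon|T'(0)|)\le Cm^2\varepsilon .$$

Now condition on $Z$. The variable $T'(0)=\langle\xi,DV(Z)Z'\rangle$ has second moment $|DV|^2$ and fourth moment at most $9|DV|^4$. By the Paley–Zygmund inequality, $|T'(0)|\ge|DV|/2$ with probability at least $1/16$. By Chebyshev's inequality, $|T(0)|>6|V|$ with probability at most $1/36$. On $\{|V|<\varepsilon|DV|\}$, the event in the last display thus has conditional probability at least $1/16-1/36$. ∎

**Proof of Proposition 3.1**

*Step 1: reduction to a polynomial.* Let $m=m(\log(1/\lambda))$, so that $m\le C(\log(1/\lambda))^C$. Let

$$Q=E(\Pi_mX\mid Z_1,\dots,Z_N).$$

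This is a polynomial on $\mathbb R^N$ of degree at most $m$. It belongs to $\mathcal W$, because the conditional expectation commutes with every $\Pi_l$. By Lemma A.1 and (1), for $N$ large,

$$\|X-Q\|_2+\|DX-DQ\|_2\le C\lambda^2 .$$

Outside an event of probability $C\lambda^2$, we therefore have

$$|X-Q|\le\lambda,\qquad|DX-DQ|\le\lambda. \tag{7}$$

Apply Lemma A.2 to $D^iQ$ for $1\le i<H$, with $\varepsilon=\lambda^{1/(2H)}$. Outside a further event of probability $CHm^2\varepsilon$, the inequality $|DX|\le\lambda$ implies

$$|D^iQ|\le2\lambda\varepsilon^{-H}=2\sqrt\lambda\le e^{-H},\qquad1\le i\le H. \tag{8}$$

*Step 2: flatness at every scale.* For an integer $\kappa\ge2$ and $j\ge0$, put

$$h_j=\kappa^jh,\quad\delta_j=e^{-h_j},\quad m_j=m(h_j),\quad Q_j=\Pi_{m_j}Q,\quad r_j=e^{-3}h_j/\sqrt{m_j}.$$

Then $r_j\asymp\rho(h_j)$. By (4), we can fix $\kappa$ so that $r_{j+1}\le r_j/2$, and $r_0\le1$ because $h\ge C$. Let $J$ be the largest index with $h_J\le H$. For $j\le J$, define

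$$U_j=\sum_{i=0}^{h_j}\frac{r_j^i}{i!}|D^i(Q-Q_j)|+\sum_{i>h_j}\frac{r_j^i}{i!}|D^iQ_j| .$$

We bound the first sum by Lemma A.1. For the second we use $\|D^iQ_j\|_2\le Lm_j^{i/2}$ and $i!\ge(i/e)^i$. This gives

$$\|U_j\|_2\le Ce^{-3h_j}\exp(e^{-3}h_j)+L\sum_{i>h_j}e^{-2i}\le C\delta_j^2 .$$

Hence $P(U_j>\delta_j)\le C\delta_j^2$.

Let $\Omega$ be the closed set of $z\in\mathbb R^N$ such that

- $\operatorname{dist}(Q(z),A)\le\lambda$,
- $|D^iQ(z)|\le e^{-H}$ for $1\le i\le H$,
- $U_j(z)\le\delta_j$ for $0\le j\le J$.

By (7), (8) and the bound on $U_j$, the left side of (3) is at most

$$\gamma(\Omega)+C\lambda^2+CHm^2\lambda^{1/(2H)}+Ce^{-2h}. \tag{9}$$

For $z\in\Omega$, $j\le J$ and $|y|\le r_j$, the finite Taylor expansion of $Q_j$ at $z$ yields

$$|Q_j(z+y)-Q(z)|\le U_j(z)+\sum_{i=1}^{h_j}\frac{r_j^i}{i!}|D^iQ(z)|\le3\delta_j. \tag{10}$$

*Step 3: growth of the neighbourhoods of $\Omega$.* Fix $j\le J$ and write $\delta=\delta_j$. Remove from $\mathbb R$ a periodic family of intervals of length $13\delta$ and period $\sqrt\delta$. By averaging over translates, we can choose the family so that the part of $\Omega^{r_{j+1}}$ on which $Q_j$ takes a removed value has measure at most $13\sqrt\delta\,\gamma(\Omega^{r_{j+1}})$. Call the remaining intervals $I_l$, and set

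$$E_l=\Omega^{r_{j+1}}\cap\{Q_j\in I_l\},\qquad E_l'=E_l^{\,r_j/2}.$$

If $u\in E_l$ and $|u'-u|<r_j/2$, then $u$ and $u'$ lie within $r_j$ of one point of $\Omega$. By (10), $|Q_j(u')-Q_j(u)|\le6\delta$. The sets $E'_l$ are therefore disjoint subsets of $\Omega^{r_j}$.

Suppose $E_l$ is not empty. By (10) and the definition of $\Omega$, some $x\in A$ lies within $4\delta$ of $I_l$. Thus $|Q_j-x|\le\sqrt\delta+10\delta$ on $E_l'$. Also $|X-Q_j|\le|X-Q|+U_j\le2\delta$ outside an event of probability $C\delta^2$. Since $h\ge C$, (2) gives

$$\gamma(E_l')\le P(|X-x|\le2\sqrt\delta)+C\delta^2\le(2\sqrt\delta)^\alpha+C\delta^2\le e^{-\alpha h_j/4}.$$

Hence $\gamma(E_l')=\Phi(-s)$ for some $s\ge c\sqrt{h_j}$. By (6),

$$\gamma(E_l)\le\Phi(-s-r_j/2)\le e^{-sr_j/2}\Phi(-s)\le e^{-cr_j\sqrt{h_j}}\gamma(E_l').$$

Summing over $l$, we obtain

$$(1-13\sqrt{\delta_j})\,\gamma(\Omega^{r_{j+1}})\le e^{-cr_j\sqrt{h_j}}\,\gamma(\Omega^{r_j}).$$

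The product of the factors $1-13\sqrt{\delta_j}$ is at least $1/2$. Iterating over $j=0,\dots,J$ and using (5) and $h_{J+1}>H$,

$$\gamma(\Omega)\le2\exp\Big(-c\sum_{j\le J}r_j\sqrt{h_j}\Big)\le2e^{-c(S(H)-S(h))}.$$

With (9), this proves (3). ∎

**Proof of Proposition 3.2**

Let $G=(|DX|^2+\lambda^4)^{-1}$, and split the law of $X$ according to $1=|DX|^2G+\lambda^4G$. The second part has mass

$$E(\lambda^4G)\le P(|DX|\le\lambda)+\lambda^2 .$$

Put $X^*=\sum_llX^{[l]}$. We have $E\langle DU,DX\rangle=E(UX^*)$ whenever $U$ and $|DU|$ are square integrable. Taking $U=\phi(X)G$, with $\phi$ smooth and compactly supported, gives

$$E\{\phi'(X)|DX|^2G\}=E\big[\phi(X)\{GX^*+2G^2D^2X(DX,DX)\}\big].$$

The absolute value of the right side is at most

$$\lambda^{-4}(\|X^*\|_2+2\|D^2X\|_2)\sup|\phi|\le C\lambda^{-4}\sup|\phi| .$$

The first part therefore has a density of variation at most $C\lambda^{-4}$. ∎

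**Proof of Theorem 3.1**

Let $A_{\alpha,h}$ be the set of $x$ such that $P(|X-x|\le t)\le t^\alpha$ for all $0<t\le e^{-h/3}$. In (3), let $\lambda\to0$ and then $H\to\infty$. This gives

$$P(DX=0,\ X\in A_{\alpha,h})\le Ce^{-h}.$$

The sets $A_{\alpha,h}$ increase with $h$, so these probabilities are all zero.

Let $E$ be the complement of the union of the $A_{\alpha,h}$ over all $h$ and all rational $\alpha\in(0,1]$. Then $P(DX=0,\,X\notin E)=0$. For each such $\alpha$, every point of $E$ is the centre of arbitrarily small intervals whose radius $t$ satisfies $t^\alpha<P(|X-x|\le t)$. By Vitali's covering lemma, the $\alpha$-dimensional Hausdorff measure of $E$ is finite. Hence $E$ has dimension zero.

If $X$ has a density, then $P(X\in E)=0$ and so $P(DX=0)=0$. The converse is the result of Bouleau and Hirsch stated in Section 3. ∎

**Proof of Theorem 3.2**

Let $X^{(j)}\in\mathcal W$ have laws $\mu_j$ converging weakly to an absolutely continuous law $\mu$. Put

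$$B_h=\{x:\ \mu([x-2t,x+2t])\le\sqrt t/2\ \text{ for all }0<t\le e^{-h/3}\}.$$

By Lebesgue's differentiation theorem, $\mu(B_h)\to1$.

Fix $H\ge h$, and let $A$ be the open $e^{-H}$-neighbourhood of $B_h$. Since $\mu$ has no atoms, $\mu_j\to\mu$ uniformly over intervals. For large $j$, therefore, $X^{(j)}$ satisfies (2) with $\alpha=1/2$. Moreover $\liminf_j\mu_j(A)\ge\mu(B_h)$. Apply (3), and let $j\to\infty$, $\lambda\to0$, $H\to\infty$ and $h\to\infty$, in that order. We get

$$\lim_{\lambda\to0}\limsup_{j\to\infty}P(|DX^{(j)}|\le\lambda)=0. \tag{11}$$

Let $\nu_s$ be the uniform law on $[0,s]$, and let $\|\cdot\|$ denote the variation norm of a measure. Proposition 3.2 gives

$$\|\mu_j-\mu_j*\nu_s\|\le Cs\lambda^{-4}+2P(|DX^{(j)}|\le\lambda)+2\lambda^2 .$$

For fixed $s$, Scheffé's theorem gives $\|\mu_j*\nu_s-\mu*\nu_s\|\to0$. Also $\|\mu*\nu_s-\mu\|\to0$ as $s\to0$. Let $j\to\infty$, then $s\to0$, then $\lambda\to0$, and use (11). ∎

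### A.2 Proofs for Section 4

**Proof of Proposition 4.1**

For both estimators, $K_b(x,\cdot)$ is the density of a variable $\xi_x$, and

$$K_b\le1/b,\qquad E(\xi_x-x)^2\le bx+2b^2 .$$

We also have

$$\int_0^\infty K_b(x,t)\,dx\le4,\qquad\int_0^\infty xK_b(x,t)\,dx\le4(t+b). \tag{12}$$

For the smoothed histogram, (12) holds because $K_b(\cdot,t)$ is a gamma density with mean at most $t+b$. For the gamma kernel, put $u=t/b$ and $y=x/b$. The inequality of Wendel (1948) gives $\Gamma(j+1+s)\ge\frac12(j+1)^sj!$ for $0\le s\le1$. Hence

$$\frac{u^y}{\Gamma(y+1)}\le2\left\{\frac{u^j}{j!}+\frac{u^{j+1}}{(j+1)!}\right\},\qquad j\le y\le j+1,$$

and (12) follows by summing over $j$.

Write $Kf(x)=\int K_b(x,t)f(t)\,dt=E\hat f(x)$, and let $T=1/\lambda$. By (12) and $EX\le L$,

$$\int_T^\infty(Kf+f)\le C\lambda .$$

Since $\operatorname{Var}\hat f(x)\le Kf(x)/(nb)$, the Cauchy–Schwarz inequality gives

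$$E\int_0^T|\hat f-Kf|\le2\sqrt{T/(nb)}\le2\lambda .$$

By Proposition 3.2, $f=f_1+f_2$ with $f_1,f_2\ge0$. Here $f_1$ has variation $V\le C\lambda^{-4}$, and $\int f_2\le P(|DX|\le\lambda)+\lambda^2$. By (12), $\int|Kf_2-f_2|\le5\int f_2$.

If $|\xi_x-x|\le s$, then $|f_1(\xi_x)-f_1(x)|$ is at most the variation of $f_1$ on $[x-s,x+s]$. In any case it is at most $V$. Chebyshev's inequality, with $s=b^{1/3}$, yields

$$\int_0^T|Kf_1-f_1|\le2sV+\frac{3VT^2b}{s^2}\le C\lambda^{-6}b^{1/3}\le C\lambda .$$

Adding the four bounds proves the proposition. ∎

**Proof of Theorem 4.1**

For $f\in\mathcal F$, Hölder's inequality gives $P(|X-x|\le t)\le M(2t)^{1-1/p}$. Thus (2) holds with $A=\mathbb R$ and $\alpha=(1-1/p)/2$ once $h$ exceeds a constant. Insert (3) in Proposition 4.1, where $\lambda\to0$ as $n\to\infty$. The upper limit of the maximal risk is at most

$$Ce^{-c(S(H)-S(h))}+Ce^{-h}.$$

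Let $H\to\infty$ and then $h\to\infty$. ∎

**Proof of Theorem 4.2**

The risk is at most $5$ by (12), so we may assume $S(\infty)=\infty$. By (4), for large $n$,

$$\sqrt{\log n}\le H_n=o(\log n). \tag{13}$$

In Proposition 4.1 we have $\log(1/\lambda)\asymp\log n$, so $\lambda\le e^{-3H_n}$ for large $n$. Use (3) as in the previous proof, with $H=H_n$ and $h=\lceil S(H_n)\rceil$. By (4), $h\le H_n$ and $S(h)\le S(H_n)/2$ for large $n$. The first two terms of (3) are then at most $Ce^{-cS(H_n)}$.

By the definition of $H_n$, the third term is at most

$$C(\log n)^C\exp\{-cS(H_n)-c\log^2H_n\}.$$

By (13), this is at most $Ce^{-cS(H_n)}$. The same bound holds for $\lambda$. ∎

### A.3 Proofs for Section 5

The examples write the digits of a number one after another, as in Whitney (1935) and Kupka (1965). Here each digit is the position of the maximum in a large block of factors. The digits are smoothed by the classical infinite convolution (Hörmander (1983, Section 1.3)), for which we need bounds that do not depend on the dimension.

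**Lemma A.3.** *There is a nonincreasing sequence $r(h)\le C\rho(h)$, $h=1,2,\dots$, with the following property. For all $h$ and $N$, there is a random vector $\zeta\in\mathbb R^N$ with independent and identically distributed coordinates in $[-r(h),r(h)]$ such that, for every Borel $Y_0:\mathbb R^N\to[0,1]$, the function*

$$Y(z)=\mathcal S_hY_0(z):=E\,Y_0(z+\zeta)$$

*is smooth and satisfies*

$$\|Y-\Pi_mY\|_2\le Ce^{2h-w(m)},\qquad m\ge1. \tag{14}$$

*The same bound holds for $YW$, where $W=\Phi(Z_0)$ and $Z_0$ is a further factor. The constants depend only on $w$.*

**Proof.** The density $\psi(x)=\cos^2(\pi x/2)$ on $[-1,1]$ has Fisher information $\pi^2$. Let $\xi$ have independent coordinates with this density. For a bounded Borel map $V$ with values in a Euclidean space,

$$\partial_l\,EV(z+s\xi)=-s^{-1}E\{V(z+s\xi)\,(\psi'/\psi)(\xi_l)\}.$$

The variables $(\psi'/\psi)(\xi_l)$ are orthogonal, so Bessel's inequality gives

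$$|D\,EV(z+s\xi)|\le(\pi/s)\sup|V|. \tag{15}$$

Let $\xi^{(1)},\xi^{(2)},\dots$ be independent copies of $\xi$. For a constant $B'$, put

$$s_i=\frac{B'}{\sqrt{v(\max(i,h))}},\qquad\zeta=\sum_{i\ge1}s_i\xi^{(i)},\qquad r(h)=\sum_{i\ge1}s_i .$$

The sequence $r(h)$ is nonincreasing. Since $v(i)\ge c\,v(h)(i/h)^{1/\theta_1}$ for $i\ge h$, and $\theta_1<1/2$, we have $r(h)\le C\rho(h)$.

Apply (15) once for each of the first $q$ convolutions. This shows that $Y$ is smooth and

$$\sup|D^qY|\le\prod_{i\le q}\frac{\pi}{s_i}\le\left(\frac{\pi^2v(q)}{B'^2}\right)^{q/2},\qquad q\ge h .$$

Suppose that $w(m)\ge h$ and that $m$ exceeds a constant depending on $w$. Take $q=\lceil w(m)\rceil$. Then $q\le m/2$ and $v(q)\le2^{1/\theta_0}m$. By (1), for $B'$ large enough,

$$\|Y-\Pi_mY\|_2^2\le(2/m)^q\|D^qY\|_2^2\le e^{-4q}.$$

For the other values of $m$ we use $\|Y\|_2\le1$. In all cases $\|Y-\Pi_mY\|_2\le Ce^{2h-2w(m)}$, which implies (14).

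The function $\Phi$ is the image of $1_{(0,\infty)}$ under the Ornstein–Uhlenbeck operator with correlation $2^{-1/2}$. Hence $\|W-\Pi_mW\|_2\le2^{-m/2}$. By independence,

$$\|YW-(\Pi_mY)(\Pi_mW)\|_2\le Ce^{2h-2w(m)} .$$

The approximating polynomial has degree at most $2m$, and $w(2m+1)\le2w(m)$. This proves (14) for $YW$. ∎

**The construction.** For $j\ge1$, put

$$h_j=2^j,\qquad N_j=32^{h_j},\qquad r_j=r(h_j),\qquad a_1=1,\qquad a_{j+1}=a_j/N_j .$$

Then $a_j\le Ce^{-3h_j}$. Take disjoint blocks of factors, the $j$th of size $N_j$. From further factors, build independent uniform variables $W_j$ as in Lemma A.3.

Let $I_j\in\{0,\dots,N_j-1\}$ be the position of the largest factor of block $j$. Let $\Delta_j$ be its lead over the second largest. The variable $I_j$ is uniform and independent of the order statistics of the block. For $s\ge0$, with $M_j$ the maximum of the block, Jensen's inequality gives

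$$P(\Delta_j>s)=N_j\int\varphi(x+s)\Phi(x)^{N_j-1}dx=Ee^{-sM_j-s^2/2}\ge e^{-s\sqrt{2\log N_j}-s^2/2}.$$

Since $r_j\le C\rho(h_j)\le C$, it follows from (5) that

$$P(\Delta_j>10r_j\text{ for all }j\le J)\ge\exp\Big(-C\sum_{j\le J}\rho(h_j)\sqrt{h_j}\Big)\ge e^{-CS(h_{J+1})}. \tag{16}$$

Define

$$Y_j=\mathcal S_{h_j}(I_j/N_j),\qquad T_j=\mathcal S_{h_j}1\{\Delta_j\le4r_j\},\qquad X^{(J)}=\sum_{j\le J}a_j(Y_j+T_jW_j).$$

Moving each coordinate by at most $r_j$ changes $\Delta_j$ by at most $2r_j$. It leaves $I_j$ unchanged if $\Delta_j>2r_j$. Hence

$$Y_j=I_j/N_j\ \text{ if }\Delta_j>2r_j,\qquad T_j=1\ \text{ if }\Delta_j\le2r_j,\qquad T_j=0\ \text{ if }\Delta_j>6r_j. \tag{17}$$

Moreover $T_j$ is a symmetric function of block $j$. Since $\sum_ja_je^{2h_j}<\infty$, Lemma A.3 shows that $X^{(J)}\in\mathcal W$ for all $J\le\infty$, provided $L\ge L_0$.

**Proof of Proposition 5.1**

Let $X=X^{(\infty)}$, and let $\tau\le\infty$ be the first $j$ with $\Delta_j\le2r_j$.

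On $\{\tau=t\}$ with $t$ finite, condition on the order statistics of the blocks $j<t$, on all blocks $j\ge t$, and on all $W_j$ with $j\ne t$. By (17), $X$ is then a constant plus

$$\sum_{j<t}a_{j+1}I_j+a_tW_t,$$

and this variable is uniform on $[0,1]$. On $\{\tau=\infty\}$, condition on all order statistics and all $W_j$. Then $X$ is a constant plus $\sum_ja_{j+1}I_j$, which is again uniform on $[0,1]$. Hence $X$ has a density bounded by one.

Since $S(\infty)<\infty$, (16) shows that the event $\{\Delta_j>10r_j\text{ for all }j\}$ has a probability $c_0>0$. On this event every term of the series has zero gradient, by (17). By (1) and (14), the series of gradients converges in $L_2$. Thus $P(DX=0)\ge c_0$.

Finally, $X^{(J)}\to X$ uniformly. On the same event $X^{(J)}$ takes finitely many values, so its law has atoms of total mass at least $c_0$. It cannot converge in total variation to the law of $X$. ∎

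**Proof of Theorem 5.1**

Let $J$ be the smallest integer with $N:=N_1\cdots N_J\ge2n$. Then $h_{J+1}\le C\log n$ and $a_{J+1}=1/N$. Put $I=(I_1,\dots,I_J)$ and

$$V=\mathcal S_{h_{J+1}}1\{\Delta_j>8r_j\text{ for all }j\le J\},$$

where the smoothing acts on the first $J$ blocks together. The function $V$ is symmetric within each block. Since $r_{J+1}\le r_j$, it vanishes if some $\Delta_j\le6r_j$, and it equals one if all $\Delta_j>10r_j$.

For a function $\sigma$ from the $N$ values of $I$ to $\{0,1\}$, define

$$X_\sigma=X^{(J)}+a_{J+1}W_{J+1}\{1-\sigma(I)V/2\}.$$

Where $V>0$, the smoothing does not alter $I$. Therefore

$$\sigma(I)V=\mathcal S_{h_{J+1}}\big[\sigma(I)\,1\{\Delta_j>8r_j\text{ for all }j\le J\}\big].$$

By Lemma A.3, the nonnegative variable $X_\sigma$ belongs to $\mathcal W$, after enlarging $L_0$ by an amount that depends only on $w$.

We next bound its density $f_\sigma$, with $\tau$ as in the previous proof. If $\tau\le J$, then $V=0$, and the conditioning used there gives a uniform law on an interval of length one. If $\tau>J$, condition on the order statistics of the first $J$ blocks and on $W_1,\dots,W_J$. The law is then an equal mixture of $N$ uniform laws on nonoverlapping intervals of length at least $1/(2N)$. Hence $f_\sigma\le2$, so $\|f_\sigma\|_p\le2$ and $f_\sigma\in\mathcal F$.

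For a value $i$ of $I$, let $x_i=\sum_{j\le J}a_{j+1}i_j$. Switching $\sigma(i)$ from $0$ to $1$ affects $X_\sigma$ only on $\{I=i,\ V>0\}$. On that event $X_\sigma$ stays in the cell $[x_i,x_i+1/N]$, by (17). Thus

$$f_\sigma=f_0+\sum_i\sigma(i)g_i,$$

where the functions $g_i$ are supported in nonoverlapping cells.

The switch can only decrease $X_\sigma$. On $\{I=i,\ V=1,\ W_{J+1}>1/2\}$, it moves $X_\sigma$ from the right half of the cell to the left half. Consequently

$$\int|g_i|\ge P(V=1)/N .$$

The two variables differ with probability at most $1/N\le1/(2n)$. The two samples of size $n$ can therefore be coupled so that they agree with probability at least $1/2$.

We finish with the argument of Assouad (1983). For any estimator, and for two functions $\sigma$ that differ only at $i$, the two expected errors on cell $i$ add up to at least $\frac12\int|g_i|$. Averaging over $\sigma$ and summing over the cells gives

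$$R_n\ge\tfrac14P(V=1).$$

By (16) and (4), $P(V=1)\ge e^{-CS(\log n)}$. ∎

**Proof of Theorem 5.2**

Statement 1 implies statements 2, 3 and 4, by Theorems 3.1, 3.2 and 4.1. Statement 4 implies statement 5. If statement 1 fails, then $S$ is bounded. Proposition 5.1 then contradicts statements 2 and 3, and Theorem 5.1 contradicts statement 5. ∎

**Proof of Corollary 5.1**

In case (a), and in case (b) with $\beta<-2/3$, the function $S$ is bounded and Theorem 5.1 applies.

In the rest of case (b), $v(t)\asymp t^3(\log t)^{-3\beta}$. Hence $S(t)\asymp\log\log t$ if $\beta=-2/3$, and $S(t)\asymp(\log t)^{1+3\beta/2}$ if $\beta>-2/3$. By (13), $S(H_n)\asymp S(\log n)$.

In case (c), $S(t)\asymp t^a$ and $H_n\asymp(\log n)^{1/(1+a)}$.

Theorems 4.2 and 5.1 now give the stated bounds. ∎

## References

Assouad, P. (1983). *Deux remarques sur l'estimation.* C. R. Acad. Sci. Paris, **296**, 1021–1024.

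Bally, V. and Caramellino, L. (2014). *On the Distances between Probability Density Functions.* Electron. J. Probab., **19**.

Belomestny, D., Moulines, E., Naumov, A., Puchkin, N. and Samsonov, S. (2021). *Rates of Convergence for Density Estimation with Generative Adversarial Networks.* arXiv:2102.00199.

Bogachev, V., Kosov, E. and Zelenov, G. (2018). *Fractional Smoothness of Distributions of Polynomials and a Fractional Analog of the Hardy–Landau–Littlewood Inequality.* Trans. Amer. Math. Soc., **370**, 4401–4432.

Borell, C. (1975). *The Brunn–Minkowski Inequality in Gauss Space.* Invent. Math., **30**, 207–216.

Bouezmarni, T. and Scaillet, O. (2003). *Consistency of Asymmetric Kernel Density Estimators and Smoothed Histograms with Application to Income Data.* Discussion paper, Institut de Statistique, Université Catholique de Louvain.

Bouleau, N. and Hirsch, F. (1991). *Dirichlet Forms and Analysis on Wiener Space.* De Gruyter, Berlin.

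Chen, S. X. (2000). *Probability Density Function Estimation Using Gamma Kernels.* Ann. Inst. Statist. Math., **52**, 471–480.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

Gawronski, W. and Stadtmüller, U. (1980). *On Density Estimation by Means of Poisson's Distribution.* Scand. J. Statist., **7**, 90–94.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer, Berlin.

Kane, D. (2011). *A Small PRG for Polynomial Threshold Functions of Gaussians.* Proc. 52nd IEEE Symposium on Foundations of Computer Science.

Kelley, Z. and Meka, R. (2022). *Random Restrictions and PRGs for PTFs in Gaussian Space.* Proc. 37th Computational Complexity Conference.

Kosov, E. (2018). *On Fractional Regularity of Distributions of Functions in Gaussian Random Variables.* arXiv:1812.02416.

Kosov, E. and Zhukova, A. (2026). *Estimates of the Total Variation Distance between Laws of Sobolev Mappings on Gaussian Spaces.* arXiv:2607.25645.

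Kupka, I. (1965). *Counterexample to the Morse–Sard Theorem in the Case of Infinite-Dimensional Manifolds.* Proc. Amer. Math. Soc., **16**, 954–957.

Lerario, A., Rizzi, L. and Tiberio, D. (2024). *Sard Properties for Polynomial Maps in Infinite Dimension.* arXiv:2407.02296.

Morse, A. P. (1939). *The Behavior of a Function on Its Critical Set.* Ann. of Math., **40**, 62–70.

Nourdin, I. and Poly, G. (2013). *Convergence in Total Variation on Wiener Chaos.* Stochastic Process. Appl., **123**, 651–674.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, Berlin.

Sard, A. (1942). *The Measure of the Critical Values of Differentiable Maps.* Bull. Amer. Math. Soc., **48**, 883–890.

Stéphanovitch, A., Aamari, E. and Levrard, C. (2023). *Wasserstein Generative Adversarial Networks Are Minimax Optimal Distribution Estimators.* arXiv:2311.18613.

Sudakov, V. and Tsirelson, B. (1974). *Extremal Properties of Half-Spaces for Spherically Invariant Measures.* Zap. Nauchn. Sem. LOMI, **41**, 14–24.

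Wendel, J. (1948). *Note on the Gamma Function.* Amer. Math. Monthly, **55**, 563–564.

Whitney, H. (1935). *A Function Not Constant on a Connected Set of Critical Points.* Duke Math. J., **1**, 514–517.

Yomdin, Y. (1983). *The Geometry of Critical and Near-Critical Values of Differentiable Mappings.* Math. Ann., **264**, 495–515.
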